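# Antiblocker Duality for Lift-and-Project Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Applying the Balas–Ceria–Cornuéjols operator to the clique polytope of a graph, taking the antiblocker, and applying the operator again gives the stable set polytope of the complement. This duality is known to fail for the Lovász–Schrijver operators. We show that it survives, with an error independent of the graph, when the first operator is $N_0$, $N$ or Sherali–Adams and the second is semidefinite. After $k$ rounds of the first operator, level $t$ of the Lasserre hierarchy recovers the stable set polytope of the complement within a factor $1+k/t$. For $0<\varepsilon\le1$, the operator $N_+$ recovers it within $1+\varepsilon$ in $O((k/\varepsilon)\log(3/\varepsilon))$ rounds. Both bounds come from a result that contains the duality theorem of Lipták and Tunçel as a special case. We prove that the order $k/t$ is optimal whenever $t\ge k$ and $k$ exceeds an absolute constant.

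**Keywords:** stable set problem, antiblocker duality, lift-and-project, Lasserre hierarchy, perfect graphs

**AMS Subject Classification:** 90C10, 90C22, 90C27, 05C17

## 1 Introduction

Aguilera, Escalante and Nasini [1] extended the perfect graph theorem by means of the operator $N_{(J)}$ of Balas, Ceria and Cornuéjols (BCC) [3]. Short proofs were given by Gerards, Maróti and Schrijver [8] and by Lipták and Tunçel [12]. The latter obtained the following general form, in which $*$ denotes the antiblocker.

**Theorem 1** ([12, Theorem 12]) *Let $P\subseteq[0,1]^V$ be a lower comprehensive polytope such that $P^*$ is integral. If $[N_{(J)}(P)]^*$ is a formulation of $P^*$, then $N_{(J)}([N_{(J)}(P)]^*)=P^*$.*

For $P=\mathrm{CLQ}(G)$ the hypotheses always hold, and it follows that a graph and its complement have the same BCC-rank.

The known results on stronger operators are negative. Lipták and Tunçel showed that the identity fails for one round of the operators $N_0$ and $N$ of Lovász and Schrijver [13], and obtained a conditional failure for $N_+$. Escalante, Nasini and Varaldo [6] then showed that it fails for all three operators and any number of rounds.

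We obtain a positive result by using different operators on the two sides of the antiblocker. Write $\mathrm{SA}^k$ and $\mathrm{Las}^t$ for the levels of the Sherali–Adams and Lasserre hierarchies.

**Theorem 2** *Let $G$ be a graph, let $k,t\ge1$, and let $R$ be any of $N_0^k(\mathrm{CLQ}(G))$, $N^k(\mathrm{CLQ}(G))$, $\mathrm{SA}^k(\mathrm{CLQ}(G))$. Then*
$$\mathrm{STAB}(\overline G)\subseteq \mathrm{Las}^t(R^*)\subseteq(1+k/t)\,\mathrm{STAB}(\overline G).$$
*If $0<\varepsilon\le1$ and $t\ge 9(k/\varepsilon)\ln(3/\varepsilon)$, then also $N_+^t(R^*)\subseteq(1+\varepsilon)\,\mathrm{STAB}(\overline G)$.*

Theorems 1 and 2 are both special cases of Theorem 10 below. We also obtain a counterpart of the invariance of the BCC-rank. For every graph, the level-$t$ Lasserre gap of the clique polytope of the complement is at most $1+k/t$ times the level-$k$ Sherali–Adams gap of its own clique polytope (Corollary 11).

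The error term in Theorem 2 has the right order.

**Theorem 3** *There are absolute constants $k_0$ and $c_0>0$ such that, for all integers $t\ge k\ge k_0$, some graph $G$ satisfies*
$$\mathrm{Las}^t\big([N_0^k(\mathrm{CLQ}(G))]^*\big)\not\subseteq(1+c_0k/t)\,\mathrm{STAB}(\overline G).$$

This lower bound carries over to the other choices of $R$ and to $N_+^t$. So, for $k\ge k_0$ and small $\varepsilon$, our bound for $N_+$ is optimal up to its logarithmic factor. We also show that no analogue of Theorem 2 holds if the second operator is Sherali–Adams, or if the first is $N_+$.

The upper bounds build on work about the knapsack problem. The Lasserre bound uses the decomposition theorem and threshold argument of Karlin, Mathieu and Nguyen [10]. Chlamtáč, Friggstad and Georgiou [5] used semidefiniteness to control the objective under conditioning, and proved that $O(\varepsilon^{-3})$ rounds of $N_+$ give a knapsack gap of $1+\varepsilon$. We use semidefiniteness in a different induction, which also improves their bound to $O(\varepsilon^{-1}\log(3/\varepsilon))$. The lower bound starts from the parity constructions of Grigoriev [9] and Schoenebeck [15]. Its new part is the verification of the Lasserre constraints for all inequalities of the antiblocker.

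## 2 Definitions and Basic Facts

Let $V$ be a finite set. We write $e_v$ for the unit vectors, $\chi_S$ for the characteristic vector of $S$, and $x(S):=\sum_{v\in S}x_v$. For $P\subseteq[0,1]^V$ define
$$P_I:=\mathrm{conv}(P\cap\{0,1\}^V),\qquad P^*:=\{y\ge0: x^Ty\le1\text{ for all }x\in P\}.$$
The set $P$ is *integral* if $P=P_I$, and is a *formulation* of $P_I$ if it is convex. It is *lower comprehensive* if $0\le y\le x\in P$ implies $y\in P$.

A *corner* is a compact, convex, lower comprehensive subset of $[0,1]^V$ containing all unit vectors. A corner satisfies $P^{**}=P$. A nonnegative vector belongs to a compact, convex, lower comprehensive set exactly when it satisfies all valid inequalities with nonnegative coefficients.

For a graph $G$, $\mathrm{STAB}(G)$ is the convex hull of the characteristic vectors of stable sets, and
$$\mathrm{CLQ}(G):=\{x\ge0:x(K)\le1\text{ for every clique }K\}.$$
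Thus $\mathrm{CLQ}(G)^*=\mathrm{STAB}(\overline G)$ and $\mathrm{STAB}(G)^*=\mathrm{CLQ}(\overline G)$.

The BCC operator and $N_0$ are given by
$$N_{(J)}(P):=\mathrm{conv}\{x\in P:x_j\in\{0,1\}\text{ for all }j\in J\},\qquad N_0(P):=\bigcap_{v\in V}N_{(v)}(P).$$
A point $y$ is in $N(P)$ if there is a symmetric matrix $Y$, indexed by $\{0\}\cup V$, with $Ye_0=\mathrm{diag}(Y)=(1,y)$ and with all $Ye_v$ and $Y(e_0-e_v)$ in the cone generated by $\{1\}\times P$. Requiring $Y\succeq0$ defines $N_+(P)$.

If $y_v>0$, write $Ye_v=y_v(1,y^v)$. Then $y^v\in P$, and $y^v$ equals 1 at $v$ and wherever $y$ equals 1. When $Y\succeq0$, every vector $u$ satisfies
$$(u^Ty)^2\le\sum_{v:\,y_v>0}u_vy_v\,(u^Ty^v).\tag{1}$$

Polynomials in $x$ are reduced by $x_v^2=x_v$, and $x_A:=\prod_{v\in A}x_v$. The next two relaxations consist of the vectors $(L(x_v))_{v\in V}$, where $L$ is a linear functional with $L(1)=1$. In both, $g$ ranges over the affine functions that are nonnegative on $P$.

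* For $\mathrm{SA}^k_U(P)$, where $U\subseteq V$, the functional is defined up to degree $k+1$. We require $L\big(g\,x_A\prod_{v\in B}(1-x_v)\big)\ge0$ for all disjoint $A,B\subseteq U$ with $|A|+|B|\le k$. We put $\mathrm{SA}^k:=\mathrm{SA}^k_V$.
* For $\mathrm{Las}^t(P)$, the functional is defined up to degree $2t+2$. We require $L(f^2)\ge0$ for $\deg f\le t+1$, and $L(gf^2)\ge0$ for $\deg f\le t$.

All these relaxations contain $P_I$. For polytopes we have (see [11, 13])
$$\mathrm{SA}^k(P)\subseteq N^k(P)\subseteq N_0^k(P)\subseteq N_{(J)}(P)\quad(|J|\le k),\qquad \mathrm{Las}^t(P)\subseteq N_+^t(P).\tag{2}$$

Suppose that $P$ is compact and convex, and that a polynomial $p$ satisfies $L(gp)\ge0$ for all $g$ as above. Then either $L(p)=0$ and all $L(px_v)$ vanish, or $L(p)>0$ and $(L(px_v)/L(p))_v\in P$. We call this *conditioning on $p$*. Conditioning on the indicators of the assignments to $J$ gives
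$$\mathrm{SA}_J^{|J|}(P)\subseteq N_{(J)}(P).\tag{3}$$

We need the following form of the decomposition theorem of [10].

**Lemma 4** *Let $Q$ be a corner, $t\ge1$ and $B\subseteq V$. If no $t$-element set $S\subseteq B$ has $\chi_S\in Q$, then $\mathrm{Las}^t(Q)\subseteq N_{(B)}(Q)$.*

**Proof:** Let $L$ be feasible for $\mathrm{Las}^t(Q)$. If $S\subseteq B$ and $|S|=t$, then $L(x_S)=0$, since otherwise conditioning on $x_S=x_S^2$ would give $\chi_S\in Q$. By Cauchy–Schwarz, $L(x_I)=0$ whenever $|I\cap B|\ge t$ and $|I|\le2t+1$. By Möbius inversion, the value of $L$ on a polynomial of degree at most $2t+1$ therefore depends only on its values at the 0-1 points with fewer than $t$ ones in $B$.

For $S\subseteq B$ with $|S|<t$, put
$$f_S:=\sum_{S\subseteq T\subseteq B,\ |T|<t}(-1)^{|T\setminus S|}x_T .$$
At those points, $f_S$ indicates that the set of ones in $B$ is $S$, and the $f_S$ sum to 1. Hence $L(gf_S)=L(gf_S^2)\ge0$. Conditioning on the $f_S$ writes $(L(x_v))_v$ as a convex combination of points of $Q$ that are integral on $B$. ∎

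## 3 Duality for Polytopes with Integral Antiblocker

In the next three lemmas, $P$ is a corner with integral antiblocker, $\emptyset\ne U\subseteq V$, $k\ge1$, and
$$\mathrm{SA}^k_U(P)\subseteq R\subseteq\bigcap_{v\in U}N_{(v)}(P).\tag{4}$$
Since $P_I\subseteq R\subseteq P$, the set $Q:=R^*$ is a corner containing $P^*$. Put
$$\mathcal K:=\{K\subseteq V:\chi_K\in P^*\},\qquad \alpha(w):=\max_{K\in\mathcal K}w(K).$$
The family $\mathcal K$ is closed under taking subsets and contains all singletons. Moreover $P=\{x\ge0:x(K)\le1\text{ for all }K\in\mathcal K\}$.

The functional in our first lemma vanishes on all monomials of degree at least two, as in the knapsack example of [10].

**Lemma 5** *If $a\ge0$ and $a(B\cup K)\le1$ for all $K\in\mathcal K$ and all $B\subseteq U$ with $|B|\le k$, then $a\in\mathrm{SA}^k_U(P)$. Consequently,*
$$w^Ty\le\alpha(w)+k\max_{v\in U}w_v\qquad(y\in Q,\ w\ge0).\tag{5}$$

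**Proof:** Define $L(p):=p(0)+\sum_va_v\,(p(e_v)-p(0))$. By Farkas' lemma it suffices to check $p=g\,x_A\prod_{v\in B}(1-x_v)$ with $g$ a variable or $g=1-x(K)$, $K\in\mathcal K$. Such a $p$ is nonnegative at every unit vector, so $L(p)\ge0$ if $p(0)=0$. Otherwise $A=\emptyset$ and $g=1-x(K)$, and then $L(p)=1-a(B\cup K)\ge0$.

A nonzero $w\ge0$, divided by the right-hand side of (5), satisfies the hypothesis on $a$. It therefore lies in $R$, which gives (5). ∎

**Lemma 6** *Suppose that $Q$ is a formulation of $P^*$. If $K$ is a minimal set outside $\mathcal K$ and $K\cap U\neq\emptyset$, then $|K|=2$ and $y(K)\le1$ for all $y\in Q$.*

**Proof:** Suppose $|K|\ge3$, and take $v\in K\cap U$ and $x\in P$. If $x_v=0$, then $x(K)\le1$ because $K\setminus\{v\}\in\mathcal K$. If $x_v=1$, then $x$ vanishes on $K\setminus\{v\}$, because all pairs in $K$ belong to $\mathcal K$. So $x(K)\le1$ is valid for $N_{(v)}(P)\supseteq R$. This gives $\chi_K\in Q_I=P^*$, a contradiction.

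Hence $|K|=2$. No member of $\mathcal K$ contains $K$, so $\chi_K\in P_I\subseteq R$, and the inequality follows. ∎

Let $\mathrm{fr}(y):=\{v\in U:0<y_v<1\}$. A maximum over the empty set is taken to be 0.

**Lemma 7** *If $Q$ is a formulation of $P^*$, then*
$$w^Ty\le\alpha(w)+k\max_{v\in\mathrm{fr}(y)}w_v\qquad(y\in Q,\ w\ge0).\tag{6}$$

**Proof:** Put $S:=\{v\in U:y_v=1\}$ and $W:=\{v\notin S:y_v>0\}$. Since $\chi_S\in Q$, we have $S\in\mathcal K$.

If $K\subseteq W$ belongs to $\mathcal K$, then so does $S\cup K$. Otherwise $S\cup K$ would contain a minimal nonmember that meets $S$, and $y$ would violate Lemma 6 on it. So the vector $w'$ that equals $w$ on $W$ and 0 elsewhere has $\alpha(w')\le\alpha(w)-w(S)$. Now apply (5) to $w'$, using $w^Ty=w(S)+w'^Ty$ and $U\cap W=\mathrm{fr}(y)$. ∎

Inequality (6) is all that the semidefinite operators need. In the next two propositions $Q$ is any corner satisfying (6), with $\alpha(w):=\max\{w^Ty:y\in Q_I\}$. In both proofs we fix a nonzero $w\ge0$ and scale it so that $\alpha(w)=1$. In particular, every $w_v\le1$.

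**Proposition 8** *If a corner $Q$ satisfies (6), then $\mathrm{Las}^t(Q)\subseteq(1+k/t)\,Q_I$ for all $t\ge1$.*

**Proof:** Lemma 4 applies to $B:=\{v\in U:w_v>1/t\}$. By (6), every point of $Q$ that is integral on $B$ satisfies $w^Ty\le1+k/t$. ∎

For $N_+$ we first truncate the large weights, and then restore them a little in each round.

**Proposition 9** *If a corner $Q$ satisfies (6), $0<\varepsilon\le1$ and $t\ge9(k/\varepsilon)\ln(3/\varepsilon)$, then $N_+^t(Q)\subseteq(1+\varepsilon)\,Q_I$.*

**Proof:** Put $\tau:=\varepsilon/(3k)$ and $\beta:=1+k\tau=1+\varepsilon/3$. Let $u^0_v:=\min\{w_v,\tau\}$ for $v\in U$ and $u^0_v:=w_v$ for $v\notin U$. Define
$$u^{j+1}_v:=u^j_v+\frac{u^j_v(w_v-u^j_v)}{\beta}.$$
Then $0\le u^j\le w$ for all $j$. We claim that, whenever $S\subseteq U$ and $y\in N_+^j(Q)$ equals 1 on $S$,
$$\sum_{v\notin S}u^j_vy_v\le\beta_S:=\beta-w(S).\tag{7}$$
For $j=0$, apply (6) to the weights that equal $w$ on $S$ and $u^0$ elsewhere.

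Assume (7) for $j$, and let $y\in N_+^{j+1}(Q)$ equal 1 on $S$. Let $u$ equal $u^j$ outside $S$ and 0 on $S$, and put $\lambda:=u^Ty$. By induction, $0\le\lambda\le\beta_S\le\beta$. For $v\notin S$ with $y_v>0$, the point $y^v\in N_+^j(Q)$ satisfies
$$u^Ty^v\le\beta_S-(w_v-u_v).$$
For $v\in U$ this is (7) with $S\cup\{v\}$. For $v\notin U$ it is (7) with $S$, since $u_v=w_v$. Substituting in (1) gives
$$\sum_{v\notin S}u_v(w_v-u_v)y_v\le\lambda(\beta_S-\lambda)\le\beta(\beta_S-\lambda).$$
Dividing by $\beta$ and adding $\lambda$ proves (7) for $j+1$.

It remains to compare $u^t$ with $w$. If $u^0_v=w_v$, then $u^t_v=w_v$. Otherwise $\tau<w_v\le1$, and the ratios $\theta_j:=(w_v-u^j_v)/u^j_v$ satisfy $\theta_0\le w_v/\tau$ and
$$\theta_{j+1}=\theta_j\,\frac{\beta-u^j_v}{\beta-u^j_v+w_v}\le\frac{\theta_j}{1+w_v/2}\le\theta_j\,e^{-w_v/3}.$$
Since $t\tau/3\ge\ln(3/\varepsilon)>1$, the function $\xi e^{-t\xi/3}$ decreases for $\xi\ge\tau$. Therefore
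$$\theta_t\le(w_v/\tau)e^{-tw_v/3}\le e^{-t\tau/3}\le\varepsilon/3.$$
So $w\le(1+\varepsilon/3)u^t$, and (7) with $S=\emptyset$ yields $w^Ty\le(1+\varepsilon/3)^2\le1+\varepsilon$ on $N_+^t(Q)$. ∎

We can now state the general theorem.

**Theorem 10** *Let $P$ be a corner with integral antiblocker, let $\emptyset\ne U\subseteq V$ and $k\ge1$, and let $R$ satisfy (4). Suppose that $R^*$ is a formulation of $P^*$. Then:*

(i) *Every $y\in R^*$ can be moved into $P^*$ by decreasing its fractional coordinates in $U$ by a total of at most $k$. In particular, $N_{(U)}(R^*)=P^*$.*

(ii) *For every $t\ge1$ we have $P^*\subseteq\mathrm{Las}^t(R^*)\subseteq(1+k/t)P^*$. That is, the diagram*
$$\begin{array}{ccc}P&\stackrel{*}{\longleftrightarrow}&P^*\\ \big\downarrow&&\big\uparrow\,\mathrm{Las}^t\\ R&\stackrel{*}{\longrightarrow}&R^*\end{array}$$
*commutes up to the factor $1+k/t$.*

(iii) *If $0<\varepsilon\le1$ and $t\ge9(k/\varepsilon)\ln(3/\varepsilon)$, then $P^*\subseteq N_+^t(R^*)\subseteq(1+\varepsilon)P^*$.*

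**Proof:** For $w\ge0$, the right-hand side of (6) is the support function of
$$P^*+k\,\mathrm{conv}\big(\{0\}\cup\{e_v:v\in\mathrm{fr}(y)\}\big).$$
This set is compact, convex and lower comprehensive, so by Lemma 7 it contains $y$. In particular, the points of $R^*$ that are integral on $U$ lie in $P^*$. This proves (i), since $P^*=(R^*)_I$. Parts (ii) and (iii) follow from Lemma 7 and Propositions 8 and 9. ∎

To recover Theorem 1 for $J\neq\emptyset$, take $U=J$, $k=|J|$ and $R=N_{(J)}(P)$ in (i); condition (4) holds by (3).

To obtain Theorem 2, take $P=\mathrm{CLQ}(G)$ and $U=V$; condition (4) holds by (2). Here $\mathrm{STAB}(\overline G)\subseteq R^*\subseteq\mathrm{CLQ}(\overline G)$, so $R^*$ is automatically a formulation of $P^*$.

**Corollary 11** *Let $G$ be a graph, let $k,t\ge1$ and $\lambda\ge1$, and suppose $\mathrm{SA}^k(\mathrm{CLQ}(G))\subseteq\lambda\,\mathrm{STAB}(G)$. Then*
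$$\mathrm{Las}^t(\mathrm{CLQ}(\overline G))\subseteq\lambda(1+k/t)\,\mathrm{STAB}(\overline G).$$
*If $\lambda=1$, which is the case when $\mathrm{CLQ}(G)$ has $N_0$-, $N$- or Sherali–Adams rank at most $k$, then also $N_+^t(\mathrm{CLQ}(\overline G))\subseteq(1+\varepsilon)\mathrm{STAB}(\overline G)$ for $\varepsilon$ and $t$ as in Theorem 10(iii).*

**Proof:** Let $Q:=[\mathrm{SA}^k(\mathrm{CLQ}(G))]^*$. Taking antiblockers gives $\mathrm{CLQ}(\overline G)\subseteq\lambda Q$. For $y\in\mathrm{CLQ}(\overline G)$ and $w\ge0$, define $S$, $W$ and $w'$ as in Lemma 7, with $U=V$. No edge of $\overline G$ joins $S$ to $S\cup W$, so $\alpha(w')\le\alpha(w)-w(S)$. By (5),
$$w^Ty\le w(S)+\lambda\big(\alpha(w')+k\max_{v\in W}w_v\big)\le\lambda\big(\alpha(w)+k\max_{v\in\mathrm{fr}(y)}w_v\big).$$
The proof of Proposition 8 now gives the first assertion. If $\lambda=1$, then $Q=\mathrm{CLQ}(\overline G)$ and Theorem 10(iii) applies. ∎

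## 4 Optimality of the Error Term

We prove Theorem 3 using a system of $m$ parity equations. Every assignment violates $\Omega(k)$ of them, but there is a functional of degree $\Omega(m)$ that satisfies them all. The main step is to show that, after any low-degree reweighting of this functional, a single probability distribution reproduces its marginals on all but $O(k)$ equations.

We use two standard families of expanders, both given by random constructions.

* There are constants $\Delta\ge2$ and $\delta_0>0$ with the following property. For every large even $\ell$ there is a bipartite graph with left vertices $1,\dots,\ell$ of degree $\Delta$ and with $\ell/2$ right vertices of degree $2\Delta$, in which every set $I$ of at most $\delta_0\ell$ left vertices has at least $3\Delta|I|/4$ neighbours [14, 16]. Hence at least $|I|$ right vertices have exactly one neighbour in $I$.
* There is a constant $h\in(0,1]$ such that, for every large even $s$, some cubic graph $F$ on $\{1,\dots,s\}$ has at least $h|S|$ edges leaving each set $S$ with $|S|\le s/2$ [4].

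Fix the constants
$$r:=\Delta+3,\quad \delta:=\frac{\delta_0}2,\quad \gamma:=\frac h{r+2},\quad \rho:=\Big\lfloor\frac{2r}\gamma\Big\rfloor+1,\quad q:=2^r(2\Delta r)^{2\rho},\quad \eta:=\frac1{4q^2}.$$
Throughout, $\ell$ and $s$ are even and exceed suitable constants.

The variables take values $\pm1$. They are indexed by the pairs $(j,p)$, with $j$ a right vertex and $p$ a vertex of $F$, and by the pairs $(i,e)$, with $i$ a left vertex and $e$ an edge of $F$. For a set $u$ of variables, $z_u$ denotes their product.

There are $m:=\ell s$ equations, indexed by the pairs $c=(i,p)$. Equation $c$ is $z_{\sigma(c)}=b_c$, where $b_c=\pm1$ and its *scope* is
$$\sigma(i,p):=\{(j,p):j\text{ is adjacent to }i\}\cup\{(i,e):p\in e\}.$$
Each scope has $r$ elements, and each variable lies in at most $2\Delta$ scopes. The equations with first index $i$ form *block $i$*, which we identify with $F$. For a set $Z$ of equations, $\partial Z$ is the symmetric difference of their scopes, and $b_Z:=\prod_{c\in Z}b_c$.

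**Lemma 12** (a) *The signs $b_c$ can be chosen so that every assignment violates at least $\ell/10$ equations.*

(b) *If $|Z|\le\delta m$, then $|\partial Z|\ge\gamma|Z|$.*

(c) *If $|Z|\le\delta m$ and $\partial Z\subseteq\sigma(c)$, then $Z\subseteq\{c\}$.*

**Proof:** (a) Put $\zeta_j:=\prod_pz_{(j,p)}$. Multiplying the equations of block $i$ gives $\prod_{j\sim i}\zeta_j=\prod_pb_{(i,p)}$. As $\zeta$ varies, the left-hand sides form at most $2^{\ell/2}$ vectors in $\{\pm1\}^\ell$. The binary entropy of $1/10$ is less than $1/2$, so some vector has Hamming distance at least $\ell/10$ from all of them. Choose the $b_c$ so that the right-hand sides form this vector.

(b) Let $Z'$ be the union of the blocks that have more than $s/2$ equations in $Z$. There are at most $\delta_0\ell$ such blocks, so $|\partial Z'|\ge|Z'|$. The expansion of $F$ gives $|Z\triangle Z'|\le|\partial Z|/h$. Thus
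$$|Z|\le|\partial Z'|+|Z\triangle Z'|\le|\partial Z|+(r+1)|Z\triangle Z'|\le|\partial Z|/\gamma.$$

(c) Let $c=(i,p)$. Since $F$ is connected, each block other than block $i$ is contained in $Z$ or disjoint from it. For $p'\ne p$, the set $\{i':(i',p')\in Z\}$ therefore has at most $\delta\ell+1\le\delta_0\ell$ elements. No variable $(j,p')$ lies in $\partial Z$, so this set is empty. It follows that $Z\subseteq\{c\}$. ∎

Fix signs as in (a). The following functional is that of Grigoriev [9] and Schoenebeck [15]. Let $n:=\lfloor\gamma\delta m/16\rfloor$. Call $u$ *forced* if $|u|\le4n$ and $u=\partial Z$ for some $Z$ with $|Z|\le\delta m$. By (b), this $Z$ has size at most $\delta m/4$ and is unique. For $|u|\le4n$, set $E(z_u):=b_Z$ if $u$ is forced and $E(z_u):=0$ otherwise, and extend linearly.

On sets of size at most $2n$, "$u\triangle v$ is forced" is an equivalence relation, and the signs multiply. So the matrix $(E(z_uz_v))$ is block diagonal with positive semidefinite blocks of rank one. Hence $E(p^2)\ge0$ for $\deg p\le2n$. By Cauchy–Schwarz,
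$$E(z_up)=E(z_u)E(p)\qquad\text{if $u$ is forced, }|u|\le2n\text{ and }\deg p\le2n.\tag{8}$$

Let $1\le t\le\kappa m$, where the constant $\kappa>0$ is small enough that $rt\le n/2$ and that Lemma 14 holds. Fix a polynomial $f$ in $z$ of degree at most $rt$ with $E(f^2)=1$, and put $E_f(p):=E(f^2p)$. A nonnegative function of at most $n$ variables is the square of a function of the same variables. So $E$ and $E_f$ each induce a probability distribution on every set of at most $n$ variables.

Call two equations *adjacent* if their scopes meet. Distances and components refer to this graph unless $F$ is mentioned. A *cluster* is a set of one or two equations, and its scope is the union of their scopes. A family of clusters is *separated* if any two of its clusters are at distance more than $2\rho$.

**Lemma 13** *Let $W$ be the union of the scopes of a separated family of clusters.*

(a) *If $Z$ is connected and its scopes contain at least $\gamma|Z|$ variables of $W$, then $|Z|<\rho$.*

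(b) *Let $X$ be a set of variables, and let $u_1,\dots,u_p$ lie in the scopes of distinct clusters of the family. Suppose that $\partial Z\setminus X=(u_1\cup\dots\cup u_p)\setminus X$, and that every component $Z'$ of $Z$ has $|\partial Z'\setminus X|\ge\gamma|Z'|$. Then for each $i$ some $Z_i\subseteq Z$ has $\partial Z_i\setminus X=u_i\setminus X$.*

**Proof:** (a) Suppose $|Z|\ge\rho$. For each cluster whose scope meets a scope of $Z$, at least $\rho$ equations of $Z$ lie within distance $\rho$ of that cluster. These sets of equations are disjoint. So the scopes of $Z$ contain at most $2r|Z|/\rho<\gamma|Z|$ variables of $W$, a contradiction.

(b) The set $\partial Z\setminus X$ is the disjoint union of the sets $\partial Z'\setminus X$. By (a), each component has fewer than $\rho$ equations, so its scopes meet the scope of at most one cluster. Let $Z_i$ be the union of the components whose scopes meet the scope of the cluster of $u_i$. ∎

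**Lemma 14** *If the constant $\kappa$ is small enough, there is a set $Y_0$ of at most $hn/(72r)$ equations with the following property. If $c,c'\notin Y_0$ and $u\subseteq\sigma(c)\cup\sigma(c')$, then $u$ is forced or $|E_f(z_u)|\le\eta$.*

**Proof:** Let $M\le(em/t)^{rt}$ be the number of sets of at most $rt$ variables. We first show that $E_f(g)\le M\,E(g)$ for every nonnegative function $g$ of at most $n$ variables.

Collect the equivalent monomials of $f$, with their signs. This gives $f'=\sum_uf_uz_u$, with at most $M$ pairwise inequivalent terms of degree at most $rt$, such that $E((f-f')^2)=0$ and $\sum_uf_u^2=1$. By Cauchy–Schwarz,
$$E_f(g)=E(f'^2g)=\sum_{u,v}f_uf_vE(z_uz_vg)\le\Big(\sum_u|f_u|\Big)^2E(g)\le M\,E(g).$$

Call a cluster *biased* if its scope contains a set $u$ that is not forced and has $|E_f(z_u)|>\eta$. Take a maximal separated family of biased clusters. Consider any $\nu\le n/(2r)$ of its members, with witnesses $u_1,\dots,u_\nu$. By Lemma 12(b) and Lemma 13(b) with $X=\emptyset$, no nonempty union of the $u_i$ is forced. So the $z_{u_i}$ are independent uniform signs under $E$.

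Let $\xi_i$ be the sign of $E_f(z_{u_i})$, and put $g:=\exp(\eta\sum_i\xi_iz_{u_i})$. Jensen's inequality gives
$$e^{\eta^2\nu}\le E_f(g)\le M(\cosh\eta)^\nu\le Me^{\eta^2\nu/2}.$$
Thus $\nu\le2\eta^{-2}r\kappa\ln(e/\kappa)\,m$. For small $\kappa$ this is less than $\lfloor n/(2r)\rfloor$, so it bounds the size of the whole family.

Let $Y_0$ consist of the equations within distance $2\rho$ of the family. By maximality, every biased cluster meets $Y_0$. Also $|Y_0|$ is at most a constant times the size of the family, which gives the required bound for small $\kappa$. ∎

The next lemma is the main step. Its proof uses a standard pruning argument for expanders (compare [2]) and the classical device of Riesz products.

**Lemma 15** *There are a set $D$ of at most $\rho\ell$ equations and a probability distribution on the assignments whose marginal on $\sigma(c)$ agrees with that of $E_f$ for every $c\notin D$.*

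**Proof:** *Step 1: pruning.* Let $B$ be the part of $Y_0$ in block $i$. If $|B|>hs/72$, put $T_i:=\emptyset$. Otherwise, let $C$ be a largest subset of the block such that $C\cap B=\emptyset$, $|C|\le2s/3$, and at most $h|C|/4$ edges of $F$ join $C$ to the complement of $B\cup C$. Let $T_i$ be that complement.

At least $h|C|/2$ edges leave $C$, so $h|C|/4\le3|B|$. Hence $|C|\le12|B|/h\le s/6$ and $|T_i|>s/2$. By the maximality of $C$, and since $\gamma\le h/4$,
$$\text{every }S\subseteq T_i\text{ with }|S|\le s/2\text{ is joined to }T_i\setminus S\text{ by at least }\gamma|S|\text{ edges of }F.\tag{9}$$
In particular, $F[T_i]$ is connected.

Let $Y\supseteq Y_0$ be the set of equations in no $T_i$, and let $X$ be the union of their scopes. Then $|Y|\le72|Y_0|/h$, so $|X|\le n$. The variables of edges inside a set $T_i$ are not in $X$. From each nonempty $T_i$ choose $\rho$ equations that are connected in $F$, and let $D$ be the set of all chosen equations. Let $\mathcal C$ be the set of equations outside $Y\cup D$.

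*Step 2: expansion of $\mathcal C$.* Suppose that $Z\subseteq\mathcal C$ and that $\partial Z\setminus X$ lies in the union $W$ of the scopes of a separated family. We claim that
$$|\partial Z\setminus X|\ge\gamma|Z|.\tag{10}$$
By (9), it is enough to show that $|Z\cap T_i|\le s/2$ for all $i$. If this fails, the component $S$ of $F[T_i\setminus Z]$ that contains $D\cap T_i$ has $\rho\le|S|\le s/2$. By (9), at least $\gamma|S|$ edges join $S$ to $Z\cap T_i$. Their variables lie in $\partial Z\setminus X\subseteq W$, contrary to Lemma 13(a). This proves (10). The claim also applies to each component of $Z$.

*Step 3: the moments determined by $X$.* By (10) for the empty family, no nonempty $Z\subseteq\mathcal C$ has $\partial Z\subseteq X$. So every assignment to $X$ extends to a solution of $\mathcal C$. Call a distribution *admissible* if it is supported on solutions of $\mathcal C$ and agrees with $E_f$ on $X$. Let $\mu$ be the admissible distribution that extends each assignment to $X$ uniformly.

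Let $\Lambda$ be the $\mathbb F_2$-space of sets $\partial Z\triangle u'$ with $Z\subseteq\mathcal C$ and $u'\subseteq X$. If $u\notin\Lambda$, then $z_u$ has mean zero under $\mu$, even conditionally on the variables in $X$.

Suppose instead that $u=\partial Z\triangle u'\in\Lambda$ lies in the scope of a cluster. Then $|Z|\le2r/\gamma$ by (10), so $\partial Z$ is forced. By (8),
$$\text{the mean of }z_u\text{ under every admissible distribution is }b_ZE_f(z_{u'})=E_f(z_u).\tag{11}$$

*Step 4: the remaining moments.* Call $u$ *active* if $u\notin\Lambda$ and $u\subseteq\sigma(c)$ for some $c\in\mathcal C$. An active set is not forced, by Lemma 12(c). So $|E_f(z_u)|\le\eta$ by Lemma 14.

Identify active sets $u$ and $v$ when $u\triangle v$ is forced and belongs to $\Lambda$. In that case (8) and (11) show that $z_u=\pm z_v$ under every admissible distribution, and that $E_f(z_u)=\pm E_f(z_v)$ with the same sign. Let $\mathcal A$ contain one representative of each class. It now suffices to find an admissible distribution under which $z_v$ has mean $E_f(z_v)$ for all $v\in\mathcal A$. By (11) and Lemma 14,
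$$|\mathbb E_\mu(z_uz_v)|\le\eta\qquad\text{for distinct }u,v\in\mathcal A.\tag{12}$$

Assign each $u\in\mathcal A$ to an equation of $\mathcal C$ whose scope contains it. Colour $\mathcal A$ greedily with $q$ colours so that the equations of equally coloured sets are at distance more than $2\rho$. By (10) and Lemma 13(b), each colour class is linearly independent modulo $\Lambda$.

Fix signs $\xi\in\{\pm1\}^{\mathcal A}$. For a colour class $I$, let $\mu_I$ have density
$$\prod_{u\in I}\Big(1+\frac{\xi_uz_u}{2q}\Big)$$
with respect to $\mu$. This density is nonnegative. By independence, its conditional mean given the variables in $X$ is 1. So $\mu_I$ is admissible.

To compute the mean of $z_v$ under $\mu_I$ for $v\in\mathcal A$, expand the product. By independence at most one term contributes, and it is not the constant term. If $v\in I$, the mean is $\xi_v/(2q)$. If $v\notin I$, its absolute value is at most $\eta$: use (12) for a term with one factor, and $(2q)^{-2}=\eta$ for a term with more. Under the average of the $q$ distributions $\mu_I$, the mean of $\xi_vz_v$ is therefore at least
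$$\frac1{2q^2}-\eta=\eta\qquad\text{for every }v\in\mathcal A.$$

The mean vectors of admissible distributions form a compact convex subset of $\mathbb R^{\mathcal A}$. Since $\xi$ was arbitrary, the support function of this set is at least $\eta\|\cdot\|_1$. So the set contains $[-\eta,\eta]^{\mathcal A}$, and in particular it contains $(E_f(z_v))_{v\in\mathcal A}$.

The corresponding distribution matches every moment on $\sigma(c)$ for $c\in\mathcal C$. It does so for $c\in Y$ as well, because then $\sigma(c)\subseteq X$. ∎

**Proof of Theorem 3:** Let $\ell$ be the largest even integer with $2^r\rho\ell\le k$. It is large enough if $k_0$ is. Let $s$ be the smallest permitted even integer with $t\le\kappa\ell s$. Since $t\ge k$, we have $s=O(t/k)$.

Let $H$ be the conflict graph of the system, as in [7]. Its vertices are the pairs $(c,\pi)$, where $\pi$ is an assignment to $\sigma(c)$ satisfying $c$. Two vertices are adjacent if they disagree on a variable. By Lemma 12(a), stable sets of $H$ have size at most $m-\ell/10$. Put $G:=\overline H$ and $Q:=[N_0^k(\mathrm{CLQ}(G))]^*$.

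Substitute for $x_{(c,\pi)}$ the indicator that $z$ agrees with $\pi$, which has degree at most $r$ in $z$. Every assignment $z$ then gives a stable set of $H$, and $E$ gives a functional $L$ on polynomials in $x$ of degree at most $2t+2$. It satisfies $L(f^2)\ge0$ for $\deg f\le t+1$. Also $\sum_\pi x_{(c,\pi)}=(1+b_cz_{\sigma(c)})/2$, so $\sum_vL(x_v)=m$.

We check that $L(gf^2)\ge0$ when $\deg f\le t$ and $g$ is affine and nonnegative on $Q$. If $L(f^2)=0$, this follows from Cauchy–Schwarz. Otherwise scale $f$ so that $L(f^2)=1$. We must show that the nonnegative vector $a:=(L(f^2x_v))_v$ lies in $Q$.

Take $D$ from Lemma 15, and let $J$ be the set of vertices $(c,\pi)$ with $c\in D$. Then $|J|\le2^r\rho\ell\le k$. Consider the following restrictions of $a$, extended by zeros.

* The restriction to the complement of $J$ lies in $\mathrm{STAB}(H)$, by Lemma 15.
* The restriction to the closed neighbourhood in $H$ of any vertex lies in $\mathrm{STAB}(H)$. Indeed, it involves a bounded number of variables $z$, and $E_f$ is a probability distribution on these.

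Let $x\in\mathrm{CLQ}(G)$ be integral on $J$. Either $x$ vanishes on $J$, or $x_v=1$ for some $v\in J$ and $x$ is supported on the closed neighbourhood of $v$ in $H$. Since $\mathrm{STAB}(H)=\mathrm{CLQ}(G)^*$, both cases give $a^Tx\le1$. By (2), $a\in[N_{(J)}(\mathrm{CLQ}(G))]^*\subseteq Q$.

Thus $\mathrm{Las}^t(Q)$ contains a point of coordinate sum $m$, while
$$\frac m{m-\ell/10}>1+\frac1{10s}\ge1+\frac{c_0k}t$$
for a suitable absolute constant $c_0>0$. ∎

## 5 Other Pairs of Operators and Complexity Issues

Theorem 2 applies a polyhedral operator first and a semidefinite one second. We show that both choices matter, even when the first operator reaches the stable set polytope in one round. Its antiblocker is then $\mathrm{CLQ}(\overline G)$. Part (b) below strengthens the negative results on $N_+$ in [6, 12]: a constant error persists for a linear number of Lasserre levels.

**Proposition 16** *There is a constant $c_1>0$ for which each of the following holds for graphs $G$ with an arbitrarily large number $d$ of vertices.*

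(a) *$N_0(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$, but $\mathrm{SA}^t(\mathrm{CLQ}(\overline G))\not\subseteq(1+c_1)\mathrm{STAB}(\overline G)$ for $1\le t\le c_1d$.*

(b) *$N_+(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$, but $\mathrm{Las}^t(\mathrm{CLQ}(\overline G))\not\subseteq(1+c_1)\mathrm{STAB}(\overline G)$ for $1\le t\le c_1d$.*

**Proof:** (a) Let $G$ be the disjoint union of $p$ five-cycles. Then $\mathrm{STAB}(G)$ is described by the nonnegativity, edge and five-cycle inequalities. The inequality of a cycle is valid for $N_{(v)}(\mathrm{CLQ}(G))$ when $v$ is on that cycle, so $N_0(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$.

Cliques of $\overline G$ have size at most $2p$. By Lemma 5, the vector with all entries $1/(2p+t)$ lies in $\mathrm{SA}^t(\mathrm{CLQ}(\overline G))$. For $t\le p/4$ its coordinate sum is at least $20/9$, whereas stable sets of $\overline G$ have size at most 2.

(b) Take $H$ from Section 4, with $s$ fixed and $\ell$ large. It has $m'=O(m)$ edges. Replace each edge $uv$ by a path $u,u',v',v$. The resulting graph $H'$ is triangle-free and has $\Theta(m)$ vertices. Its stable sets have size at most $m+m'-\ell/10$.

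Extend the substitution by $x_{u'}:=1-x_u$ and $x_{v'}:=x_u$. Every assignment $z$ still gives a stable set. So the slack of each nonnegativity or clique inequality is 0-1 valued and equals its own square. Hence, for $t\le\kappa m$, the functional $E$ gives a point of $\mathrm{Las}^t(\mathrm{CLQ}(H'))$ with coordinate sum $m+m'$.

Let $G:=\overline{H'}$. The non-neighbours of any vertex of $G$ form a clique of $G$, so every face $\mathrm{CLQ}(G)\cap\{x_v=1\}$ is integral. Let $w\ge0$ be such that $w^Tx\le1$ is valid for $\mathrm{STAB}(G)$. As in [13], inequality (1) gives $(w^Ty)^2\le w^Ty$ for all $y\in N_+(\mathrm{CLQ}(G))$. Thus $N_+(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$. ∎

Corollary 11 has an algorithmic consequence. Let $\mathrm{FRAC}(\overline G)$ be the relaxation given by the box and edge inequalities. Lovász and Schrijver [13] showed that $N_+(\mathrm{FRAC}(\overline G))\subseteq\mathrm{CLQ}(\overline G)$. They also showed that weak optimization over $N_+^{t+1}(\mathrm{FRAC}(\overline G))$ takes polynomial time for fixed $t$. So, for fixed $k$ and $\varepsilon$, the maximum weight of a clique can be estimated within a factor $1+\varepsilon$ in polynomial time on graphs whose clique polytope has Sherali–Adams rank at most $k$.

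Finally, let $Q$ be a knapsack polytope defined in $[0,1]^V$ by $k$ inequalities with nonnegative coefficients, and suppose that each item fits on its own. Then (6) holds with $U=V$. To see this, fix the integral coordinates of $y$ and maximize $w$ over the resulting face of $Q$. An optimal vertex has at most $k$ fractional coordinates, all in $\mathrm{fr}(y)$, and rounding them down gives a point of $Q_I$. By Proposition 9, $\lceil9(k/\varepsilon)\ln(3/\varepsilon)\rceil$ rounds of $N_+$ reduce the integrality gap to $1+\varepsilon$. For $k=1$ this is the improvement of [5] mentioned in the introduction.

We leave open whether the logarithm in Proposition 9 is necessary, and whether the factor $1+k/t$ has the optimal order in Corollary 11.

## References

[1] N. E. Aguilera, M. S. Escalante and G. L. Nasini, A generalization of the perfect graph theorem under the disjunctive index, *Math. Oper. Res.* **27** (2002) 460–469.

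[2] A. Bagchi, A. Bhargava, A. Chaudhary, D. Eppstein and C. Scheideler, The effect of faults on network expansion, *Theory Comput. Syst.* **39** (2006) 903–928.

[3] E. Balas, S. Ceria and G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0-1 programs, *Math. Prog.* **58** (1993) 295–324.

[4] B. Bollobás, The isoperimetric number of random regular graphs, *European J. Combin.* **9** (1988) 241–244.

[5] E. Chlamtáč, Z. Friggstad and K. Georgiou, Understanding set cover: sub-exponential time approximations and lift-and-project methods, arXiv:1204.5489, 2012.

[6] M. S. Escalante, G. L. Nasini and M. C. Varaldo, On the commutativity of antiblocker diagrams under lift-and-project operators, *Discrete Appl. Math.* **154** (2006) 1845–1853.

[7] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, Interactive proofs and the hardness of approximating cliques, *J. ACM* **43** (1996) 268–292.

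[8] A. M. H. Gerards, G. Maróti and A. Schrijver, Note on: N. E. Aguilera, M. S. Escalante, G. L. Nasini, "A generalization of the perfect graph theorem under the disjunctive index," *Math. Oper. Res.* **28** (2003) 884–885.

[9] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoret. Comput. Sci.* **259** (2001) 613–622.

[10] A. R. Karlin, C. Mathieu and C. T. Nguyen, Integrality gaps of linear and semi-definite programming relaxations for knapsack, *Proc. IPCO* 2011; arXiv:1007.1283.

[11] M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0-1 programming, *Math. Oper. Res.* **28** (2003) 470–496.

[12] L. Lipták and L. Tunçel, Lift-and-project ranks and antiblocker duality, Research Report CORR 2003–16, University of Waterloo, July 2003.

[13] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0-1 optimization, *SIAM J. Optim.* **1** (1991) 166–190.

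[14] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[15] G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, *Proc. FOCS* 2008, 593–602.

[16] M. Sipser and D. A. Spielman, Expander codes, *IEEE Trans. Inform. Theory* **42** (1996) 1710–1722.
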